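# Input windup and gain thresholds for gradient actors with a Lyapunov barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive dynamic programming scheme of Göhrt, Osinenko and Streif, the input follows a gradient flow, and a barrier enforces the decay of a Lyapunov function up to a slack. This bounds the state. The present work asks whether it also bounds the input, when the critic weights, the barrier weight and the gain are bounded and the gain stays away from zero. For control-affine plants, it always does with one input, and it does above an explicit gain with several. Now let the gain be constant and the input cost quadratic. For every controllable linear plant with at least two independent inputs, and every gain, some quadratic Lyapunov constraint makes the input grow exponentially from suitable initial data. The exponent whose sign decides between the two behaviors is computed for two-input linear plants with quadratic constraints, for a class of planar nonlinear plants, and for linear plants whose inputs are orthonormal with respect to a quadratic Lyapunov function. In a case study, the barrier destabilizes a loop that is globally exponentially stable without it.

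## I. Introduction

Let a plant

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

be given with a running cost $q(x)+p(u)$. Adaptive dynamic programming (ADP) approximates the optimal cost by a critic $w^\top\varphi(x)$, and an actor minimizes the resulting Bellman error over $u$. Göhrt, Osinenko and Streif [1] safeguard the actor by the constraint $\dot V\le-k(x)+\gamma$, where $V$ is a known Lyapunov function. They add a barrier for this constraint to the actor's cost and update $u$ by gradient descent.

The safeguard confines the state regardless of the size of the gain. However, $u$ is now a state of the closed loop as well, and $V$ does not measure it. The tracking analysis in [1] uses a state-dependent gain that has no a priori bound. It is therefore natural to ask what happens to the input when the gain is limited.

Related analyses give sufficient conditions. Prediction-correction flows track the optimizer by means of the inverse Hessian [2], and optimization dynamics are commonly coupled to plants under a separation of time scales [3], [4]. Adverse effects of safety filters are also known. Static filters can be unbounded near points where the constraint loses its dependence on $u$ [5]. They can create limit cycles and unbounded state trajectories [6], and they can leave internal dynamics unstable [7]. In the effect studied here, the plant state and the pointwise optimizer are bounded and the constraint is nondegenerate. No earlier threshold for this effect is known to the author.

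The contributions are as follows. Throughout, the critic weights, the barrier weight and the gain are bounded, and the gain stays away from zero. Items 2–4 assume a constant gain and a quadratic input cost.

1. The input is bounded if the gain exceeds an explicit curvature constant. This constant is zero for $m=1$, and it is attained in an example with $m=2$ (Theorem 1).
2. The exact gain threshold and growth rate are found for all two-input linear plants with quadratic $V$ and $k$. The same is done for planar nonlinear plants with constant $g$, under a convexity and a uniqueness condition (Theorem 2).
3. For linear plants with $V=\frac12x^\top Px$ and $g^\top Pg$ a multiple of the identity, the growth rate is the mean real part of the two rightmost eigenvalues of an explicit $m\times m$ matrix (Theorem 3).
4. For a controllable linear plant with at least two independent inputs, no gain is safe for all quadratic Lyapunov constraints (Theorem 4).

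The mechanism is that a fast-moving state follows geodesics of a level surface of $V$, while the barrier acts as a moving wall that does work on it. Such energy gain is familiar from Fermi acceleration [8], affine nonholonomic constraints [9] and the pumping of a swing [10]. The proofs use classical averaging [11], Joachimsthal's integral and additive compound matrices [12].

Sections II and III give the setting, Section IV contains the analysis, and Section V treats examples.

## II. Preliminaries

The Euclidean norm is written $\|\cdot\|$, subscripts $x,u$ denote derivatives, and $r_+=\max\{r,0\}$. The maps $f,g$ are of class $C^1$, and $\varphi$ is of class $C^2$.

**Assumption 1.** The functions $V\in C^2$ and $k\in C^1$ are positive definite, and $V$ is radially unbounded. Some feedback $v\in C^1$ satisfies $V_x^\top(f+gv)\le-k$. The slack $\gamma$ is positive, and the set $\{k\le\gamma\}$ is bounded.

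**Assumption 2.** The function $p\in C^2$ is strongly convex with parameter $m_1>0$. The barrier $B\in C^2((-\infty,0))$ is convex and nondecreasing, and $B(z)\to\infty$ as $z\uparrow0$. The critic weights $w(t)$, the barrier weight $\mu(t)>0$ and the gain $\alpha(t)$ are continuous and bounded, and $\inf\alpha>0$.

This covers $B(z)=-1/z$ and $\mu(t)=\exp(-t)$ from [1], as well as the logarithmic barrier. The critic may be frozen or adapted by any law that keeps it in a fixed bounded set.

Define

$$a=V_x^\top f+k-\gamma,\qquad b=g^\top V_x,\qquad s=-a-b^\top u .$$

Then $\dot V=\gamma-k-s$, and $u$ is called *feasible* if $s>0$. Assumption 1 gives

$$b(x)=0\ \Longrightarrow\ a(x)\le-\gamma.\tag{2}$$

Let $N=b_xg\in\mathbb R^{m\times m}$, where $b_x$ is the Jacobian of $b$. For $b(x)\ne0$ and a unit vector $e\perp b(x)$, put

$$\varkappa(x,e)=\frac{e^\top N(x)e}{\|b(x)\|^2}.$$

Let $c^*$ be the maximum of $V$ on $\{k\le\gamma\}$. The symbol $\Omega$ always denotes a set $\{V\le c\}$ with $c\ge c^*$. Constants $C$ and terms $O(\cdot)$ may depend on $\Omega$, on the problem data and on the bounds in Assumption 2, but not on the solution.

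## III. Problem statement

The actor of [1] descends along the $u$-gradient of $w^\top\dot\varphi+q+p+\mu B(-s)$. With $h=g^\top\varphi_x^\top w$, which is bounded on $\Omega$, its update rule is

$$\dot u=-\alpha\,(p_u(u)+h)-\lambda b,\qquad\lambda=\alpha\mu B'(-s)\ge0.\tag{3}$$

The minimizer of the actor's cost is bounded on $\Omega$. Indeed, the cost is strongly convex, and its gradient is bounded at $u=v(x)$, where $s\ge\gamma$.

The problem is to decide whether the actual input is bounded along all solutions of (1), (3) that start feasible. Only such solutions are considered below. The opposite behavior is described as follows.

**Definition 1 (Windup).** The loop *winds up at* $x_0$ if $b(x_0)\neq0$ and there is a unit vector $e\perp b(x_0)$ with the following property. For every feasible $u_0$ and all sufficiently large $\omega_0$, the solution starting at $(x_0,u_0+\omega_0e)$ satisfies

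$$\liminf_{t\to\infty}\ t^{-1}\log\|u(t)\|>0.$$

The windup has *rate* $\beta$ if $t^{-1}\log\|u(t)\|\to\beta$ along these solutions.

**Remark 1.** These initial data have the form $u(0)=v(x(0))$ used in [1], for a suitable nominal controller. With $b_0=b(x_0)$, the feedback

$$\tilde v(x)=v(x)+\omega_0\|b_0\|^{-2}(eb_0^\top-b_0e^\top)\,b(x)\tag{4}$$

satisfies Assumption 1, because the added matrix is skew. Moreover, $\tilde v(x_0)=v(x_0)+\omega_0e$.

## IV. Analysis of the update rule

### A. Boundedness analysis

Define

$$\sigma=\sup\{a(x)_+\,\varkappa(x,e)_+:\ V(x)\le c^*,\ b(x)\ne0,\ e\perp b(x),\ \|e\|=1\},$$

with $\sup\emptyset=0$. This number is finite by (2), and it is zero for $m=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every solution exists for all $t\ge0$, remains feasible and has a bounded state. If $m_1\inf\alpha>\sigma$, its input is bounded too. In particular, the input is always bounded for $m=1$.*

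*Proof.* While $s>0$, one has $\dot V<\gamma-k$. Hence every $\Omega$ is forward invariant. Every $\Omega$ with $c>c^*$ is also reached in finite time by any solution that exists for all time. On $\Omega$,

$$\dot s=\lambda\|b\|^2+\alpha b^\top(p_u+h)-u^\top Nu+O(1+\|u\|),\tag{5}$$

$$u^\top\dot u=-\alpha u^\top(p_u+h)+\lambda(a+s).\tag{6}$$

Fix $0<\varepsilon\le\gamma/2$, and set

$$\chi=\frac{(a+\varepsilon)_+}{\|b\|^2},\qquad W=\tfrac12\|u\|^2-\chi(x)\min\{s,\varepsilon\}.$$

By (2), $\chi$ extends by zero across $\{b=0\}$ to a locally Lipschitz function. Thus $W-\frac12\|u\|^2$ is bounded, and $|\dot\chi|\le C(1+\|u\|)$ almost everywhere. Let $\sigma'$ be the supremum of $(a+\varepsilon)_+\varkappa_+$ over $\Omega$. It is claimed that, almost everywhere,

$$\dot W\le(\sigma'-m_1\alpha)\|u\|^2+C(1+\alpha)(1+\|u\|),\tag{7}$$

where $C$ depends on $\varepsilon$ but not on the gain.

If $s\ge\varepsilon$, then $\lambda\le C\alpha$. Since $a+s=-b^\top u$, the claim follows from (6) and strong convexity.

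If $s<\varepsilon$, then $\lambda(a+s)\le\chi\lambda\|b\|^2$. The multiplier $\lambda$ now cancels between (5) and (6), which leaves

$$\dot W\le-\alpha(u+\chi b)^\top(p_u+h)+\chi u^\top Nu+C(1+\|u\|).$$

Strong convexity gives

$$(u+\chi b)^\top\big(p_u(u)-p_u(-\chi b)\big)\ge m_1\|u+\chi b\|^2.$$

Where $\chi>0$, the norm $\|b\|$ is bounded below, so the component $-(a+s)/\|b\|$ of $u$ along $b$ is bounded. Hence $\chi u^\top Nu\le\sigma'\|u\|^2+C(1+\|u\|)$, and (7) follows.

By Gronwall's inequality, (7) implies

$$1+\|u(t)\|\le C\exp\big(C(t-t_0)\big)\,(1+\|u(t_0)\|),\qquad t\ge t_0.\tag{8}$$

So $(x,u)$ stays in a compact set on each bounded time interval. On the part of this set where $s\le\gamma/2$, the norm $\|b\|$ is bounded below by (2). Since $B'(-s)\to\infty$ as $s\downarrow0$, equation (5) gives $\dot s>0$ for small $s$. The solution therefore exists and is feasible for all time.

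Finally, $\sigma'\to\sigma$ as $\varepsilon\downarrow0$ and $c\downarrow c^*$, by compactness. If $m_1\inf\alpha>\sigma$, choose $\varepsilon$ and $c>c^*$ with $\sigma'<m_1\inf\alpha$. Once the state is in $\Omega$, (7) makes $W$ decrease whenever $\|u\|$ is large. ∎

**Remark 2.** The same proof applies to the gain $\alpha=\alpha_0(1+\|u\|)$ with any $\alpha_0>0$. By (7), this gain bounds the input for every $m$, without knowledge of $\sigma$.

### B. Analysis of large inputs

Assumptions 1 and 2, together with the following one, hold in the rest of Section IV.

**Assumption 3.** One has $m\ge2$, the gain $\alpha$ is constant, and $p(u)=\frac12u^\top Ru$ with $R\succ0$. The matrix $g$ is constant, $V\in C^3$, and $N=g^\top V_{xx}g\succ0$ everywhere.

On each affine space $x+\operatorname{range}g$, the function $V$ then has a unique minimizer $\xi(x)$, which is of class $C^1$ in $x$. Put $D(x)=V(x)-V(\xi(x))$, so that $D=0$ exactly where $b=0$. Since $g^\top V_x(\xi)=0$,

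$$\dot D=D^\circ(x)-s,\qquad D^\circ(x)=\gamma-k(x)-V_x(\xi(x))^\top f(x).\tag{9}$$

By (2), $D^\circ\ge\gamma$ where $D=0$. Given $\Omega$, choose $d\in(0,\gamma/4]$ so small that $D^\circ\ge3\gamma/4$ on $\Omega\cap\{D\le d\}$. Any smaller positive $d$ also serves. Set $\mathcal K=\Omega\cap\{D\ge d\}$.

**Lemma 1.** *Let $0<\varepsilon\le\gamma/2$, and let $U$ be sufficiently large. Suppose that $x\in\Omega$ and $\|u\|\ge U$ on $[t_0,t_1]$. Then, on this interval:*

- *$s\le\max\{s(t_0),\varepsilon\}$;*
- *$s\le\varepsilon$ for $t\ge t_0+C/U$, where $C$ is independent of $U$;*
- *$x\in\mathcal K$ for $t\ge t_0+2$.*

*Proof.* For $s\ge\varepsilon$, the multiplier $\lambda$ is bounded, so $-u^\top Nu$ dominates (5). Since also $s\le C\|u\|$, one obtains $\dot s\le-(s^2+U^2)/C$. This gives the first two claims. Once $s\le\gamma/2$, equation (9) gives $\dot D\ge\gamma/4$ whenever $D\le d$. The third claim follows. ∎

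For $b(x)\ne0$, let

$$\Gamma(x)=\{x+gy:\ y\in\mathbb R^m,\ V(x+gy)=V(x)\}.$$

Lengths on $\Gamma(x)$ are measured in the coordinate $y$. It is a closed convex hypersurface, and its unit-speed geodesics solve

$$x'=ge,\qquad e'=-\varkappa b.\tag{10}$$

The compact set $\mathcal K$ is a union of such hypersurfaces. For a $C^1$ function $\Phi$ on $\{b\neq0\}$ that is constant on each of them, define

$$\Psi(x,e)=a\varkappa-\alpha e^\top Re,\qquad\Phi^\circ=\Phi_x^\top\Big(f-\frac{a\,gb}{\|b\|^2}\Big).$$

For $\Phi=D$, this agrees with (9).

**Lemma 2.** *Suppose that, for some $\Phi$ and $\ell>0$, the mean of $\Psi+\Phi^\circ$ over every geodesic arc of length $\ell$ in $\mathcal K$ lies in $[\beta^-,\beta^+]$.*

*(a) If $\beta^+<0$, every solution in $\Omega$ has a bounded input.*

*(b) If $\beta^->0$, the loop winds up at every $x_0\in\Omega$ with $D(x_0)>d$.*

*(c) For every solution in $\Omega$ with $\|u\|\to\infty$, all limit points of $t^{-1}\log\|u(t)\|$ lie in $[\beta^-,\beta^+]$.*

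*Proof.* Fix $s_0,\varepsilon>0$. Consider an interval $[t_0,t_1]$ on which $x\in\mathcal K$, $s\le s_0$ and $\|u\|\ge U$. It is first shown that, for sufficiently large $U$,

$$(\beta^--\varepsilon)(t_1-t_0)-C\le\log\frac{\|u(t_1)\|}{\|u(t_0)\|}\le(\beta^++\varepsilon)(t_1-t_0)+C.\tag{11}$$

Let $\hat b=b/\|b\|$ and $\Pi=I-\hat b\hat b^\top$. Write $u=\omega e+\nu\hat b$, with $\omega>0$ and a unit vector $e\perp b$. The coefficient $\nu=-(a+s)/\|b\|$ is bounded. Differentiating $\omega e=\Pi u$ eliminates $\lambda$:

$$\frac{\mathrm d}{\mathrm dt}(\omega e)=-\alpha\Pi(Ru+h)-\nu\dot{\hat b}-\omega\,(e^\top\dot{\hat b})\,\hat b,\qquad\dot{\hat b}=\frac{\omega\,\Pi Ne}{\|b\|}+O(1).$$

Consequently,

$$\dot\omega=\omega(\Psi+s\varkappa)+O(1),\qquad\dot e=-\omega\varkappa b+O(1),\qquad\dot x=\omega ge+O(1).$$

Since $\Phi_x^\top ge=0$, it follows that

$$\frac{\mathrm d}{\mathrm dt}(\log\omega+\Phi)=\Psi+\Phi^\circ+O(s)+O(1/U).\tag{12}$$

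Cut $[t_0,t_1]$ into pieces on which $\int\omega\,\mathrm dt=\ell$, and one shorter remainder. Each piece lasts $O(1/U)$, so $\omega$ changes on it by a factor $1+O(1/U)$. In the time variable $\int\omega\,\mathrm dt$, the pair $(x,e)$ solves (10) up to $O(1/U)$. By Gronwall's inequality, it stays within $O(1/U)$ of a geodesic arc on each piece.

The time mean of $\Psi+\Phi^\circ$ over a complete piece is thus within $o(1)$ of $[\beta^-,\beta^+]$, uniformly as $U\to\infty$. By Lemma 1, $\int s\,\mathrm dt\le s_0+o(1)(t_1-t_0)$. Integrating (12) proves (11), because $\Phi$ and $\log(\omega/\|u\|)$ are bounded.

Part (c) follows from (11) and Lemma 1.

For (a), take $s_0=\gamma/2$ and $\varepsilon<-\beta^+$, and consider a maximal interval on which $\|u\|>U$. At its left end, $\|u\|\le\max\{U,\|u(0)\|\}$. Estimate (8) bounds the input during the first two time units. Lemma 1 and (11) bound it afterwards, uniformly over all such intervals.

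For (b), note that $s(0)$ does not depend on $\omega_0$. Take $s_0=\max\{s(0),\gamma/2\}$ and $\varepsilon<\beta^-$. As long as $\|u\|\ge U$, Lemma 1 gives $s\le s_0$, and $s\le\gamma/2$ after a time $O(1/U)$. By (9), $D$ drops by at most $O(1/U)$ during this time and cannot cross $d$ downwards later. So $x$ stays in $\mathcal K$ if $U$ is large. For large $\omega_0$, the lower bound in (11) prevents $\|u\|$ from returning to $U$, and hence holds for all time. ∎

The *linear case* means that $f(x)=Ax$ and $V=\frac12x^\top Px$. In this case, put

$$G=g^\top Pg,\qquad F=G^{-1}g^\top PAg,\qquad M=F-\alpha R.$$

Writing $x=\xi(x)+gy$, one has $b=Gy$, $2D=y^\top Gy$ and

$$\dot y=Fy+\eta+u,\qquad\eta=G^{-1}g^\top PA\,\xi(x).\tag{13}$$

The map $\xi$ is linear and vanishes on $\operatorname{range}g$. Hence both $\eta$ and $\dot\eta$ are bounded on $\Omega$.

**Lemma 3.** *In the linear case, let $k=x^\top Kx$, $Q=g^\top Kg$ and $\Phi=\frac12\log D$. Along geodesics in $\mathcal K$, the function $\Psi+\Phi^\circ$ differs by the derivative of a bounded function from*

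$$e^\top Me+\Big(\varkappa-\frac1{y^\top Gy}\Big)\big(y^\top Qy-c_1^\top y\big),\tag{14}$$

*where the vector $c_1$ is a linear function of $\xi$.*

*Proof.* By (9), $D^\circ=c_0+c_1^\top y-y^\top Qy$, where $c_0$ depends only on $\xi$ and $c_1$ is linear in $\xi$. By (13), $a=b^\top(Fy+\eta)-D^\circ$. Therefore

$$\Psi+\Phi^\circ=\varkappa b^\top(Fy+\eta)-\alpha e^\top Re-\Big(\varkappa-\frac1{2D}\Big)D^\circ.$$

Along (10), both $\xi$ and $D$ are constant, and

$$\big(e^\top(Fy+\eta)\big)'=e^\top Fe-\varkappa b^\top(Fy+\eta),\qquad(e^\top y)'=1-2D\varkappa.$$

The first identity replaces the first term by $e^\top Fe$. The second removes $c_0$. ∎

### C. The threshold for two inputs

For $m=2$, each $\Gamma$ is a closed curve with unit tangent $e$. Its arc-length mean is denoted by $\langle\cdot\rangle_\Gamma$.

**Theorem 2.** *Let Assumptions 1–3 hold with $m=2$, and consider either of the following cases.*

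*(i) The linear case with $k=x^\top Kx$ and any $n$. With $Q=g^\top Kg$ and the ellipse $\mathcal E=\{y^\top Gy=1\}$, let*

$$\beta=\Big\langle e^\top(F-\alpha R)e+\Big(\frac{e^\top Ge}{\|Gy\|^2}-1\Big)y^\top Qy\Big\rangle_{\mathcal E}.\tag{15}$$

*(ii) The case $n=2$, where exactly one level curve $\Gamma_0$ of $V$ satisfies $\langle k\rangle_{\Gamma_0}=\gamma$. Let $\beta=\langle a\varkappa-\alpha e^\top Re\rangle_{\Gamma_0}$.*

*If $\beta<0$, every solution has a bounded input. If $\beta>0$, the loop winds up with rate $\beta$ at every $x_0$ with $b(x_0)\ne0$.*

*Proof.* Given $x_0$, choose $\Omega\ni x_0$. If $b(x_0)\neq0$, also choose $d<D(x_0)$. The curves in $\mathcal K$ have bounded lengths, so means over long arcs converge uniformly to $\langle\cdot\rangle_\Gamma$. By Lemma 2, it suffices to make $\langle\Psi+\Phi^\circ\rangle_\Gamma$ arbitrarily close to $\beta$, uniformly on $\mathcal K$, by the choice of $\Phi$.

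In case (i), use Lemma 3. The term of (14) containing $c_1$ is odd in $y$ and has mean zero. The remainder is invariant under scaling of the ellipse, so its mean is (15).

In case (ii), let $\psi(c)$ and $j(c)$ be the means of $\Psi$ and $\gamma-k$ over $\{V=c\}$. Take $\Phi=\phi(V)$ with $\phi'=(\beta-\psi)j/(j^2+\delta)$, where $\delta>0$. Since $V^\circ=\gamma-k$,

$$\langle\Psi+\Phi^\circ\rangle_\Gamma-\beta=(\psi-\beta)\frac{\delta}{j^2+\delta}.$$

One has $\psi=\beta$ at the only zero of $j$. The right-hand side therefore tends to zero as $\delta\downarrow0$, uniformly on $\mathcal K$. ∎

In both cases, $\beta$ is a strictly decreasing affine function of $\alpha$, and its zero is the gain threshold. Formula (15) does not involve the critic, the barrier, its weight or the slack. Its second term is the pumping effect. It is positive when faster decay is demanded on the more strongly curved parts of the ellipse.

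### D. Any number of normalized inputs

The condition on $G$ in the next theorem can always be met by a linear change of the input coordinates, made before the gradient flow is formed.

**Theorem 3.** *Let Assumptions 1–3 hold in the linear case, and let $G$ be a multiple of the identity. Order the eigenvalues $\rho_1,\dots,\rho_m$ of $M=F-\alpha R$, with multiplicity, by decreasing real part, and set*

$$\beta=\tfrac12\operatorname{Re}(\rho_1+\rho_2).\tag{16}$$

*If $\beta<0$, every solution has a bounded input. If $\beta>0$, the loop winds up with rate $\beta$ at every $x_0$ outside a proper linear subspace.*

*Proof.* Put $L=yu^\top-uy^\top$ and $Y=yy^\top$. Since $b$ is parallel to $y$, the barrier drops out of $\dot L$. By (3) and (13),

$$\dot L=(Fy+\eta)u^\top-u(Fy+\eta)^\top-\alpha(yu^\top R-Ruy^\top)+O(1).$$

Equation (13) also gives

$$yu^\top=\tfrac12(\dot Y+L)+O(1),\qquad\eta u^\top=\frac{\mathrm d}{\mathrm dt}(\eta y^\top)+O(1).$$

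Substitute these identities and their transposes. The skew matrix

$$X=L-\tfrac12\big((F+\alpha R)Y-Y(F+\alpha R)^\top\big)-(\eta y^\top-y\eta^\top)$$

then satisfies $X=L+O(1)$ and

$$\dot X=\tfrac12(MX+XM^\top)+O(1).\tag{17}$$

On skew matrices, the linear map in (17) is half the second additive compound of $M$. Its eigenvalues are $(\rho_i+\rho_j)/2$ for $i<j$ [12], so its spectral abscissa is $\beta$.

With the Frobenius norm, $\|y\|^2\|u\|^2=\frac12\|L\|_F^2+(y^\top u)^2$. Hence

$$\|u\|\le C(1+\|X\|_F)\qquad\text{if }x\in\mathcal K\text{ and }s\le\gamma/2.\tag{18}$$

If $\beta<0$, then $X$ is bounded. On a maximal interval where $\|u\|>U$, estimate (8) bounds the input during the first two time units. Lemma 1 and (18) bound it afterwards.

If $\beta>0$, apply to $X$ a complex left eigenvector of the map in (17), with eigenvalue $\rho=(\rho_1+\rho_2)/2$. This yields a scalar $\zeta$ with

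$$\dot\zeta=\rho\zeta+O(1),\qquad\zeta=y^\top Su+O(1),$$

where $S\ne0$ is a complex skew matrix. If $|\zeta(0)|$ exceeds a fixed constant, then $|\zeta(t)|\ge\frac12|\zeta(0)|\exp(\beta t)$.

The condition $y(0)^\top S=0$ defines a proper subspace of initial states. Outside it, there is a real unit vector $e$ with $y(0)^\top Se\ne0$. Since $S$ is skew, $e$ can be taken orthogonal to $y(0)$. Adding $\omega_0e$ to $u_0$ makes $|\zeta(0)|$ arbitrarily large, so the input grows at least at the rate $\beta$. Equations (17), (18) and Lemma 1 give the matching upper bound. ∎

**Remark 3.** The lower bound on the growth uses nothing about $\lambda(t)$ except that the state stays in $\Omega$. It therefore holds for every rule that enforces the constraint by correcting $\dot u$ along $b$. Examples are projection onto the feasible half-space and the minimal correction of an integral control barrier function [13].

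### E. No gain is safe for all Lyapunov constraints

**Theorem 4.** *Let $(A,g)$ be controllable, with $\operatorname{rank}g=m\ge2$. Fix a constant gain $\alpha>0$, a quadratic input cost, $\gamma>0$, the functions $B,\varphi$ and bounds on $w,\mu$ as in Assumption 2. There are quadratic $V,k$ and a linear $v$ satisfying Assumption 1, and a state $x_0$, such that the solution from $(x_0,v(x_0))$ has a bounded state and an exponentially growing input.*

*Proof.* The modification (4) preserves linearity of $v$. It thus suffices to produce windup at some state.

*Case $n>m$.* Choose state coordinates $(x_1,x_2)$ in which $g=(0\ \ I)^\top$, and partition $A$ accordingly. The pair $(A_{11},A_{12})$ is controllable. Hence $A_0=A_{11}-A_{12}T$ can be made Hurwitz, with arbitrarily negative trace, by the choice of $T$. Let $A_0^\top P_0+P_0A_0=-2I$, and put

$$y=x_2+Tx_1,\qquad V=\tfrac12x_1^\top P_0x_1+\tfrac12\|y\|^2,\qquad k=\|x_1\|^2+\|y\|^2.$$

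The linear feedback that yields $\dot y=-y-A_{12}^\top P_0x_1$ gives $\dot V=-k$. Here $G=I$ and $F=A_{22}+TA_{12}$. The exponent (16) therefore satisfies

$$\beta\ge\frac{\operatorname{tr}M}{m}=\frac{\operatorname{tr}A-\operatorname{tr}A_0-\alpha\operatorname{tr}R}{m}.$$

This is positive for a suitable $T$, and Theorem 3 applies.

*Case $n=m$.* Choose state coordinates with $g=I$, so that $y=x$, $\xi=0$ and $F=A$. Let $P=G$ be diagonal, with distinct entries in $(0,1)$. Put $K=Q=\theta(G-G^2)$ with $\theta>0$. The feedback $v=-(A+G^{-1}Q)x$ satisfies Assumption 1.

Now $c_1=0$ in (14), and by scaling it suffices to consider the ellipsoid $y^\top Gy=1$. Differentiation along (10) shows that Joachimsthal's integral

$$\mathcal J=\|Gy\|^2\,e^\top Ge=\varkappa\|Gy\|^4$$

is constant on each geodesic. Since $\varkappa-1=-(e^\top y)'$, the second term of (14) equals

$$\theta(\varkappa-1)(1-\|Gy\|^2)=\theta\,\Xi-\theta\big((1-\sqrt{\mathcal J})\,e^\top y\big)',$$

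where

$$\Xi=\|Gy\|^2(\varkappa-1)(\sqrt\varkappa-1)\ge0.$$

Suppose that $\Xi$ vanishes on an arc. Then $\varkappa=1$ and $y''=-Gy$ there. It follows that $y^\top Gy$ is a constant plus sinusoids with the distinct frequencies $2\sqrt{G_{ii}}$, not all of zero amplitude. This contradicts $y^\top Gy=1$.

By compactness, the integral of $\Xi$ over every arc of unit length is at least some $\delta>0$ that depends only on $G$. Choose $\theta$ with $\theta\delta>\|M\|+2$. The mean of $\Psi+\Phi^\circ$ over all sufficiently long arcs in $\mathcal K$ is then at least $1$, and Lemma 2(b) applies. ∎

## V. Case study and discussion

**Two integrators.** Consider $\dot x=u$ in $\mathbb R^2$, with running cost $\frac12\|x\|^2+\frac12\|u\|^2$. Let the critic be the exact optimal cost $\frac12\|x\|^2$. Without the barrier, the closed loop is

$$\ddot x+\alpha\dot x+\alpha x=0,$$

which is globally exponentially stable for every $\alpha>0$.

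Now add the barrier for $V=\frac12x_1^2+\frac18x_2^2$ and $k=\frac14\|x\|^2$. The optimal feedback $u=-x$ satisfies this constraint even without slack.

To evaluate (15), parametrize $\mathcal E$ by $y=(\cos\vartheta,2\sin\vartheta)$, and put $\Delta=(1-\frac34\sin^2\vartheta)^{1/2}$. The length element is $2\Delta\,\mathrm d\vartheta$, and

$$\varkappa=\frac1{4\Delta^4},\qquad\|y\|^2=5-4\Delta^2,\qquad\langle\varkappa\rangle_{\mathcal E}=1.$$

Let $\mathsf K=\int_0^{\pi/2}\Delta^{-1}\mathrm d\vartheta$ and $\mathsf E=\int_0^{\pi/2}\Delta\,\mathrm d\vartheta$. The standard reduction $\int_0^{\pi/2}\Delta^3\mathrm d\vartheta=\frac56\mathsf E-\frac1{12}\mathsf K$ gives $\beta=\alpha^*-\alpha$, where

$$\alpha^*=\Big\langle\Delta^2-\frac1{4\Delta^2}\Big\rangle_{\mathcal E}=\frac56-\frac{\mathsf K}{3\mathsf E}\approx0.2398.$$

For $\alpha<\alpha^*$, the safeguard itself thus creates solutions with exponentially growing input. This holds for every admissible barrier and every slack.

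**Sharpness of Theorem 1.** Let $\dot x=\theta x+u$ in $\mathbb R^2$, with $\theta>0$, $V=\varphi=\frac12\|x\|^2$, $k=\|x\|^2$ and $p=\frac12\|u\|^2$. Then $m_1=1$ and $\sigma=\theta$. For arbitrary gain and critic signals,

$$\frac{\mathrm d}{\mathrm dt}(x_1u_2-x_2u_1)=(\theta-\alpha(t))(x_1u_2-x_2u_1).$$

Take $v(x)=-\operatorname{diag}(\theta+1,\theta+2)\,x$ and $u(0)=v(x(0))$. If $\sup\alpha<\sigma$, the input grows exponentially from every initial state off the coordinate axes. This includes any adaptive gain that is clipped to a compact subinterval of $(0,\sigma)$.

**Raising the gain can cause windup.** Take $g=P=I$, $k=\|x\|^2$, $R=\operatorname{diag}(1,9,1)$ and

$$A=\begin{pmatrix}4&5&0\\-5&-5&0\\0&0&0\end{pmatrix}.$$

One pairwise sum of eigenvalues of $M$ is $-1-10\alpha$. The other two have sum $-1-12\alpha$ and product $5(4\alpha^2-6\alpha+1)$. By Theorem 3, windup occurs for $|\alpha-\frac34|<\frac{\sqrt5}4$, whereas all inputs are bounded for $|\alpha-\frac34|>\frac{\sqrt5}4$. With three inputs, the safe gains therefore need not form an interval.

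**Scope.** The critical case $\beta=0$ is not decided here. For $m\ge3$ with $G$ not a multiple of the identity, Theorem 1 and Lemma 2 give bounds but no exact exponent. Unbounded critic weights and the unclipped state-dependent gain of [1] lie outside Assumption 2.

## VI. Conclusion

For a gradient actor with bounded weights and a gain bounded above and away from zero, a Lyapunov barrier bounds the whole closed loop when the plant has one input. With several inputs it can confine the state while driving the input to infinity, even if the loop without the barrier is stable. For the plant classes of Theorems 2 and 3, the sign of an explicit exponent decides which behavior occurs. A gain that grows linearly with the norm of the input removes the effect.
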